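\documentclass{llncs}
\usepackage{amssymb,amsmath}
\begin{document}

\title{From DLL to a Tree-Like SAT Solver:\\
Tight Bounds under Worst-Case Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We analyze a SAT solver that combines Boolean Constraint Propagation, Non-Chronological Backtracking and 1UIP-based Conflict-Directed Backjumping, but records no conflict clauses. Added to DLL alone, each of the three is known to cost at most a polynomial factor. We show that together they simulate a DLL refutation of size $S$ over $n$ variables with $n^{O(\log S)}$ conflicts, however unit and blocking clauses are selected. For worst-case selection, the exponent is optimal up to a constant factor. We construct a polynomial-time selection rule and formulas of size $N$, with $S\le N$, on which every choice of decisions incurs $N^{\mathrm{\Omega}(\log S)}$ conflicts; this bound reaches $N^{\mathrm{\Omega}(\log N/\log\log N)}$. The simulation becomes polynomial, for every selection rule, if 1UIP-based backjumping is dropped or if clauses are recorded. Whether a gap remains under the most favorable selection is left open.
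\end{abstract}

\section{Introduction}

Most complete solvers for propositional satisfiability (SAT) descend from the backtrack search algorithm DLL~\cite{dll}. Since GRASP~\cite{grasp} and Chaff~\cite{chaff}, they have relied on four additions to it: (1) Boolean Constraint Propagation (BCP); (2) Non-Chronological Backtracking (NCB); (3) 1UIP-based Conflict-Directed Backjumping (CDB); and (4) Conflict Clause Recording (CCR). We refer to the solver with the first three as the \emph{tree-like solver (TLS)}.

A solver whose decisions may be chosen freely is a proof system. One system \emph{p-simulates} another if its shortest refutations are bounded by a polynomial in the size of the formula and of the other's refutations. Dershowitz and Nadel~\cite{DN} examined the first three additions one at a time. They proved that NCB and CDB each leave the size of shortest refutations unchanged, and that DLL with BCP p-simulates DLL, though it can be linearly worse. For the combination they proved one direction: DLL is at least as strong as TLS. Our subject is the converse.

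Besides decisions, the solver has a second kind of choice to make, since several clauses may be unit, or falsified, at once. We call the rule that selects among them a \emph{propagator}. Every implementation has one, so it is desirable that a simulation hold for all propagators. We determine the cost of such a simulation.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(a)] If a formula over $n$ variables has a DLL refutation of size $S$, then, for every propagator, it has a TLS refutation with at most $(n+1)^{\log_2(S+1)}$ conflicts.
\item[(b)] There is a polynomial-time propagator $\pi$ with the following property. For every $r\ge2$ and every prime $q\ge(8r+4)^r$, some formula $F_{r,q}$ of size $O(q^{12})$ has a DLL refutation of size less than $(2r+1)2^r$, while each of its TLS refutations under $\pi$ has at least $(q-4)^r$ conflicts. This holds even if restarts are allowed.
\end{enumerate}
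\end{theorem}

Thus TLS under $\pi$ does not p-simulate DLL: three enhancements that are harmless separately can be superpolynomially harmful together. We also show that, for every propagator, $S+1$ conflicts suffice if CDB is removed, and $nS+1$ suffice if CCR is added.

The propagator $\pi$ is built for the purpose and consults the history of the run. We claim no lower bound for a particular practical propagation order. The proofs in~\cite{DN} settle ambiguities in favor of the refutation. Under that convention, part~(a) gives a quasi-polynomial converse to their result, and we do not know whether it can be made polynomial.

Chen and van Beek~\cite{CvB} showed that backjumping is redundant in constraint satisfaction, given a perfect variable ordering. With CCR and restarts, a solver p-simulates general resolution~\cite{AFT,PD}. The effect of forgetting clauses is studied in~\cite{EJLMNV}. Vinyals et al.~\cite{VLFKG} proved that standard learning schemes incur a polynomial loss relative to general resolution. Their argument rests on merges, which cause no loss in the tree-like case~\cite{And}. The superpolynomial losses closest to ours come from restricting the \emph{decisions}, to a static order~\cite{MPR} or to VSIDS-like heuristics~\cite{Vin}; the formulas of~\cite{Vin} are easy even for DLL~\cite[Remark~11]{SVG}. In Theorem~\ref{th:main}, both the variable and the value of every decision are unrestricted. We know of no earlier superpolynomial separation between DLL and TLS with unrestricted decisions.

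Section~\ref{sec:def} fixes terminology. Section~\ref{sec:up} contains the simulations and Sect.~\ref{sec:low} the lower bound. We end with conclusions.

\section{Definitions}\label{sec:def}

A \emph{DLL refutation} of a CNF formula $F$ is a binary decision tree, each of whose branches falsifies a clause of $F$. Its \emph{size} $S$ is the number of inner nodes, so it has $S+1$ leaves.

TLS maintains a \emph{trail}: a sequence of true literals, divided into \emph{levels} $0,\ldots,d$. Every level but 0 starts with a decision; these levels are the left decision blocks of~\cite{DN}. Every literal that is not a decision has a \emph{parent clause}. The solver repeatedly performs the first possible action among the following.
\begin{enumerate}
\item If a clause of $F$ is falsified, a \emph{conflict} occurs, and the propagator selects a falsified \emph{blocking clause}. If $d=0$, the refutation is complete. Otherwise, the clause is resolved with parent clauses of level $d$, latest first, until just one literal of level $d$ remains (CDB). The resulting \emph{learned clause} \emph{asserts} that literal. Let $L$ be the highest level of its other literals, or 0 if there are none. The levels above $L$ are erased (NCB), and the asserted literal is appended to $L$, with the learned clause as parent. We say that the literal, or the clause, \emph{lands} on $L$.
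\item If a clause of $F$ is unit, the propagator selects one, and its unassigned literal is appended to level $d$ with that clause as parent (BCP).
\item Any unassigned literal is decided, starting a new level.
\end{enumerate}
As in Chaff, NCB keeps all of level $L$; this is the optional step of NCB in~\cite{DN}. Learned clauses serve only as parent clauses. A \emph{restart} replaces a decision by the erasure of all levels above 0. A propagator may depend on $F$ and on the run so far.

We count conflicts. A refutation with $c$ conflicts has size between $c-1$ and $nc$ in the measure of~\cite{DN}, which treats propagations as decisions.

\section{Simulating DLL}\label{sec:up}

\subsection{The Tree-Like SAT Solver}

We combine two familiar devices: entering the smaller subtree first~\cite{EH,BP}, and the lexicographic measure used to prove termination~\cite{NOT}. The result implies Theorem~\ref{th:main}(a).

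\begin{proposition}\label{th:up}
Let $F$ have $n$ variables and a DLL refutation of size $S$, and let $s=\lfloor\log_2(S+1)\rfloor$. For every propagator, TLS can refute $F$ with at most $\binom{n+s}{s}\le(n+1)^s$ conflicts.
\end{proposition}
\begin{proof}
When a decision is needed, walk down the DLL tree according to the trail. No clause is falsified, so the walk stops at a node with an unassigned variable. Decide the value that leads to a child with at most half of that node's leaves. While this decision is on the trail, all later walks pass through that child. Hence $d\le s$ at all times.

Let $n_j$ be the number of literals on level $j$, or 0 if there is no such level. The vector $(n_0,\ldots,n_{s-1})$ never decreases lexicographically, and every conflict but the last increases it. Its sum is at most $n$, so it has at most $\binom{n+s}{s}$ values.
\qed
\end{proof}

\subsection{Removing 1UIP-based Conflict-Directed Backjumping}

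Without CDB, resolution continues until the negated decision is the only literal of level $d$ in the clause. We show that BCP and NCB then cause no additional conflicts.

\begin{proposition}\label{th:nocdb}
If $F$ has a DLL refutation of size $S$, then, for every propagator, TLS without CDB can refute $F$ with at most $S+1$ conflicts.
\end{proposition}
\begin{proof}
For a partial assignment $\rho$, let $t(\rho)$ be the least number of leaves in a decision tree each of whose branches, together with $\rho$, is refuted by BCP. Then $t(\emptyset)\le S+1$. The value $t(\rho)$ is unchanged by propagation and does not grow when $\rho$ is extended. At a trail $\rho$, decide an unassigned literal $y$ with $t(\rho)=t(\rho,y)+t(\rho,\lnot y)$, choosing one with least $t(\rho,y)$. As long as each backjump erases just one level, the run traverses an optimal tree, with one conflict per leaf. It suffices to exclude a first longer backjump.

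Up to and including that point, a clause $C$ learned on a level satisfies $t(\lnot C)\le k$, where $k$ counts the conflicts since that level was created. To see this, query in trail order the landed literals that were resolved away in deriving $C$. If all are true, BCP reaches a conflict. Otherwise, BCP reaches a conflict or falsifies the parent clause of the first false one, and induction applies.

Suppose that the first longer backjump asserts $\lnot y$ and returns to the trail $\rho$, at which $x$ was decided. Let $k$ be the number of conflicts since $y$ was decided. By the above, $t(\rho,y)\le k$. These conflicts are the leaves of the subtree under $y$, which lies strictly inside the $x$-branch of an optimal tree for $\rho$. So $k<t(\rho,x)$, and deleting that subtree gives $t(\rho,\lnot y)\le t(\rho)-k$. Hence $y$ was eligible at $\rho$ and was preferable to $x$, a contradiction.
\qed
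\end{proof}

\subsection{Adding Conflict Clause Recording}

With CCR, learned clauses are added to $F$. The following is a simple form of the absorption argument of~\cite{AFT,PD}, included for comparison. It needs no restarts.

\begin{proposition}\label{th:ccr}
If $F$ has $n$ variables and a DLL refutation of size $S$, then, for every propagator, TLS with CCR can refute $F$ with at most $nS+1$ conflicts.
\end{proposition}
\begin{proof}
Decide as in Prop.~\ref{th:up}. Charge a clause that lands on level $L$ to the node $w$ at which the decision of level $L+1$ was made. Levels $0,\ldots,L$ contain the path to $w$, and their decisions lie on that path. So, before the landing, they are exactly the closure of the path under BCP with the current clauses. The new clause enlarges this closure permanently. Thus each inner node is charged at most $n$ times.
\qed
\end{proof}

\section{The Lower Bound}\label{sec:low}

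\subsection{One-Way Rules}

A \emph{rule} has the form $\ell_1,\ldots,\ell_k\Rightarrow h$, where $k\ge1$, the $\ell_j$ are literals, and the \emph{head} $h$ is a literal or $\bot$. We regard $\bot$ as always false. A rule with true premises is \emph{applicable} if $h$ is unassigned, and \emph{violated} if $h$ is false.

TLS runs on a set of rules in \emph{rounds}. A round begins with a decision or a landed literal. The propagator applies applicable rules of its choice. It either ends the round by \emph{reporting} a violated rule, or continues until no rule is applicable or violated. Conflicts are analyzed as before, each rule being read as a clause. Thus rules propagate only forward, and violations need not be reported at once. Both liberties can be removed by duplicating literals.

\begin{lemma}\label{lem:cnf}
Every rule set $\mathcal R$ has a CNF encoding $F(\mathcal R)$ of linear size with the following property. Every propagator for $\mathcal R$ yields, with polynomial overhead, a propagator for $F(\mathcal R)$ whose runs correspond, conflict for conflict, to runs on $\mathcal R$.
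\end{lemma}
\begin{proof}
For each premise $\ell_j$ of each rule, take two fresh \emph{copies} $y_j,y_j'$, and binary clauses stating $y_j\leftrightarrow\ell_j$ and $y_j'\leftrightarrow\ell_j$. Encode the rule by the \emph{long clause} $h\lor\bigvee_j(\lnot y_j\lor\lnot y_j')$. Call literals \emph{aliases} if the binary clauses make them equivalent.

If a round begins with a copy, propagate the original variable first. To apply or report a rule, propagate its unassigned copies from the originals, and then select its long clause. At the end of a conflict-free round, propagate all remaining copies of assigned variables. Each long clause is then satisfied or has two unassigned literals, so BCP stops, and aliases share a level. No clause is falsified prematurely. Indeed, a rule whose premises were all true before the round has a true head. Any other rule keeps a copy that is not true until the rule is used, or until the round has turned out to be conflict-free.

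Consider the graph of the top level, with edges into each implied literal, and into the conflict, from the literals that caused it. All vertices are reachable from the decision, so conflict analysis stops at the last literal common to all paths from the decision to the conflict. Identifying aliases turns the graph for $F(\mathcal R)$ into the graph for $\mathcal R$. A group of aliases is entered only through its first member, from which the others are reachable. Hence a literal lies on all paths of the latter graph iff one of its aliases lies on all paths of the former. The two learned clauses therefore agree up to aliases, and land on the same level.
\qed
\end{proof}

\subsection{The Formulas}

Fix $r\ge2$ and a prime $q\ge(8r+4)^r$, and put $\kappa=(q-5)/2$. There are $r$ \emph{classes} $1,\ldots,r$ and $2r+1$ \emph{phases} $0,Y_1,Z_1,\ldots,Y_r,Z_r$. For each class and phase there are two \emph{blocks} of variables. A block $b$ consists of a \emph{port} $x_b$ and of \emph{tokens} $t_{b,\alpha,\beta,\sigma}$, where $\alpha,\beta\in\mathbb F_q$ and the \emph{sign} $\sigma$ is 0 or 1. For a token $t$ of $b$, let $p(t)$ be $x_b$ if its sign is 1, and $\lnot x_b$ otherwise. A class is \emph{active} if one of its ports is assigned.

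Let $H$ consist of $\bot$ and all tokens. Since $|H|=2q^2r(4r+2)+1\le q^3$, we can give each $h\in H$ its own polynomial $P_h$ over $\mathbb F_q$, of degree at most 3 and without constant term. Following the designs of Nisan and Wigderson~\cite{NW}, put
\[
S(b,h,\beta)=\{t_{b,\alpha,P_h(\alpha)+\beta,\sigma} : \alpha\in\mathbb F_q,\ \sigma\in\{0,1\}\}.
\]
Each such set has $q$ tokens of each sign. Two different sets share at most three tokens of each sign, and the $q$ sets with the same $b$ and $h$ are disjoint. The \emph{basic rules} are:
\begin{itemize}
\item[(A)] $t\Rightarrow p(t)$ and $\lnot p(t)\Rightarrow\lnot t$, for every token $t$;
\item[(B)] $\{\lnot t: t\in S(b,h,\beta)\}\Rightarrow h$, for all $b$, $h$ and $\beta$;
\item[(C)] $p_1,\ldots,p_r\Rightarrow h$, for every $h\in H$ and every choice of one port literal $p_i$ from each class $i$.
\end{itemize}
We also include every rule obtained by \emph{padding} a basic rule with one or two arbitrary extra premises. Let $F_{r,q}$ be the encoding of this rule set.

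\begin{proposition}\label{th:easy}
$F_{r,q}$ has size $O(q^{12})$ and a DLL refutation of size less than $(2r+1)2^r$.
\end{proposition}
\begin{proof}
There are $O(q^5)$ basic rules, each of length $O(q)$ and with $O(q^6)$ paddings. DLL branches on one port of each class. On each of the $2^r$ branches, it then branches on the $2r$ copies of the matching rule (C) with head $\bot$. A false copy falsifies a binary clause, and $2r$ true copies falsify the long clause.
\qed
\end{proof}

\subsection{The Propagator}

The idea is to keep the solver from flipping ports. When a level activates a class, the propagator picks a token $u$ of that class. It steers later conflicts so that the literals landing on this level falsify a set with head $u$. Then $u$ becomes true and assigns a second port of the class. From that point on, only the second port is used, so $u$ ends up as the 1UIP, and all the work on this level yields just $\lnot u$. The level below needs about $q$ such literals. The rest of the construction handles decisions that interfere with this plan.

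The propagator attaches the following information to levels. It is erased together with them.

\paragraph{Owners.}
Certain levels are \emph{owners}: level 0, the \emph{pending} levels and the \emph{guarded} levels. An owner $L$ has a set $R(L)$, with one true port literal from each class that is active on levels $0,\ldots,L$. It also has a \emph{key} $k(L)$, a literal of $L$. The key of a guarded level is called its \emph{guard}. Level 0 has no key, and mentions of $k(0)$ are to be ignored.

An owner $L$ may \emph{open} a phase with a head $h$; this becomes its \emph{current} phase. For each block $b$ of the phase whose class is inactive, it chooses a set $S_b=S(b,h,\beta)$ with no assigned token. We then call $b$ \emph{open}, and write $o(b)=L$ and $h(b)=h$. A \emph{$b$-literal} is a literal of $x_b$ or of a token in $S_b$. The block is \emph{exhausted} if all of $S_b$ is false. Initially $R(0)=\emptyset$, and level 0 opens phase 0 with head $\bot$.

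\paragraph{Broken levels.}
A level may \emph{break}, and then it stays broken until it is erased. Suppose that $B$ is the lowest broken level. The propagator keeps no information above $B$. It applies basic rules until the round is over or one is violated. It reports that rule, padded with the decision of level $B$ if $d>B$, and with the decision of level $B-1$ if $d=B$, where these decisions exist. So nothing lands below $B$ until a conflict occurs on $B$ itself. If $B>0$, the literal then asserted lands on $B-1$. We call it \emph{foreign}.

A \emph{stray} is a decision or foreign literal $\lnot t$, where $t$ is a token in no chosen set $S_b$. A level is \emph{idle} if its decision is a stray. Levels break as follows:
\begin{itemize}
\item a level that is not idle, level 0 included, breaks on receiving a foreign literal;
\item an idle level breaks on receiving its second foreign literal;
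\item an idle level breaks upon creation if $\kappa$ idle levels lie below it.
\end{itemize}
A trail without broken levels is \emph{regular}. It has at most $2\kappa$ strays. The \emph{seed} of a level is its decision, unless the level is idle, in which case it is its first foreign literal. If the seed exists and is not a stray, its block is the \emph{home} of the level.

\paragraph{Rounds on a regular trail.}
Let $L$ be the top level and $O$ the highest owner below it, if any. The propagator first applies basic rules (A) and (B) as long as possible. If $L$ is an owner and a class has become active, the new port literal joins $R(L)$.

To \emph{pick a target} for class $i$ is to choose an unassigned token $u\in S_b$, where $b$ is a block of class $i$ in the current phase of $O$, other than the home of $L$. We write $M(u)=L$ and $b_u=b$. The token remains the \emph{target} of class $i$ until $M(u)$ is erased.

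If no rule is violated, the round ends, and the first applicable case below, if any, is carried out.
\begin{description}
\item[T1.] \emph{$L$ is not an owner, and class $i$ has become active.} Pick a target $u$. Level $L$ becomes pending, its key is the new port literal, and $R(L)=R(O)\cup\{k(L)\}$. It opens $Y_i$ with head $u$.
\item[T2.] \emph{$L$ is not an owner, and the target $u$ of class $i$ has become false.} Level $L$ gets the guard $\lnot u$ and $R(L)=R(O)$. It opens $Z_i$ with head $\bot$.
\item[T3.] \emph{The target $u$ of class $i$ has become true, and either $L=M(u)$, or $L$ is not an owner and $O=M(u)$.} Level $L$ gets the guard $u$ and $R(L)=R(o(b_u))\cup\{p(u)\}$. It opens $Z_i$ with head $\bot$.
\end{description}
If a rule is violated, the first applicable case below is carried out.
\begin{description}
\item[K1.] \emph{$L$ is not an owner, and all classes are active.} Pick a target $u$ for the newly active class. Derive $u$ by (C) and $p(u)$ by (A). Report $R(O),p(u)\Rightarrow\bot$, padded with $u$ and $k(O)$.
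\item[K2.] \emph{The home $b$ of $L$ is exhausted, and $h(b)$ is false.} Report the rule (B) of $S_b$, padded with $k(o(b))$.
\item[K3.] \emph{Otherwise.} Report a violated basic rule (B) or, if there is none, $R(L)\Rightarrow\bot$. If $L$ has a guard $u$, pad the rule with $u$ and $k(o(b_u))$. If it has a guard $\lnot u$, pad it with $\lnot u$ and $k(O)$.
\end{description}

\subsection{The Learned Clauses}

For an open block $b$, a \emph{$b$-clause} is a learned clause that asserts a $b$-literal and contains $\lnot k(o(b))$, and whose remaining literals are $b$-literals, $h(b)$, or negations of members of $R(o(b))$. We need two kinds.
\begin{itemize}
\item A \emph{step} asserts $\lnot u$ for a target $u$ in $b$, and has no other $b$-literal, except possibly $\lnot p(u)$.
\item A \emph{leak} asserts a port literal or an unnegated token. It contains at least $q-4$ further unnegated tokens of $S_b$, and it contains $h(b)$ unless $h(b)=\bot$.
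\end{itemize}
An open block $b$ is \emph{attached} to $L$ if it contains no true target, and either $o(b)=L$ and $h(b)=\bot$, or $h(b)$ is a token that is falsified on $L$.

\begin{lemma}\label{lem:inv}
The propagator is well defined. Between rounds, a regular trail satisfies the following invariants.
\begin{description}
\item[I1.] Every literal on it is a seed, a stray, a target, a consequence of (A), or the literal asserted by a step or a leak.
\item[I2.] If an open block $b$ contains no true target, then $b$-literals occur only on $o(b)$, on levels with home $b$, and on the level where $h(b)$ is falsified.
\item[I3.] Targets are falsified only on levels with a negative guard. A level with guard $\lnot u$ has home $b_u$. Any other target falsified on it lies in a block whose head was falsified earlier on this level.
\item[I4.] If $L\ne M(u)$ has guard $u$, then its home is $b_u$ or has head $u$.
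\item[I5.] Once a level is an owner, classes become active on it only through leaks of blocks attached to it.
\end{description}
Moreover, K1 yields a step and K2 yields a leak. Case K3 occurs only on level 0 or on a guarded level, in a round that begins in an attached block. It yields a step or a leak if the guard is $u$, and it asserts $u$ if the guard is $\lnot u$.
\end{lemma}
\begin{proof}
We use induction on rounds. Erasing levels restores an earlier trail with its earlier information, so we need only consider a new round on a regular trail. Let it begin with a literal $\ell$ of block $b$, on level $L$.

Two observations will be used. First, $o(b_u)<M(u)$ for every target $u$, and a block with head $u$ has owner $M(u)$. Second,
\begin{equation}\label{eq:home}
\parbox{0.85\textwidth}{if an open block $c$ is the home of $L$, then $o(c)<L$, and $h(c)$ is not a token falsified on $L$.}
\end{equation}
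Indeed, had $c$ not been open when the seed arrived, the seed would be a port literal or a true token, and $c$ could not have been opened later. If targets are falsified on $L$, then by I3 the first one, $u$, lies in $c$, and every other one, $w$, has $M(w)>M(u)$. On the other hand, $M(h(c))=o(c)<M(u)$. In particular, the home of a level is not attached to it.

\smallskip\noindent\emph{1. The effect of the round.}
Rules (A) act within a block. They cannot be violated, since $\ell$ was unassigned in a trail closed under them. A set $S(c,h,\beta)$ that has not been chosen is never entirely false. To see this, take a sign that the port of $c$ does not falsify. By I1, the false tokens of that sign are strays or lie in $S_c$, so the set contains at most $2\kappa+3<q$ of them.

Falsifying the head of a previously exhausted block is impossible, as that head is already true. So the only basic rule (B) that can become applicable or violated is that of $S_b$. If it is applied, a target becomes true, and rules (A) act in a block that now cannot be exhausted.

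Consequently, only the class of $b$ can become active, and only a target in $b$ can become false. Such a target differs from $h(b)$, so (\ref{eq:home}) persists during a round in the home block. There is a conflict iff all classes are active, or $b$ is exhausted and $h(b)$ is false. None of these events occurs if $\ell$ is a stray or a target.

\smallskip\noindent\emph{2. Where steps and leaks land.}
Suppose that $\ell$ was asserted by a step or a leak. After the backjump, $b$ contains no true target: in K2 it was exhausted, and in K1 and K3 its target was assigned on the conflict level. The key ensures that $L\ge o(b)$. By I2, there are three cases.
\begin{enumerate}
\item[(i)] $L=o(b)$. Any target in $b$ has been erased. If $h(b)=\bot$, then $b$ is attached to $L$. Otherwise the clause is a step, since a leak contains $h(b)$, which by I3 can be falsified only above $M(h(b))=L$. A step activates no class.
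\item[(ii)] $h(b)$ is falsified on $L$. Then $L$ is guarded and $b$ is attached to it.
\item[(iii)] $L$ has home $b$. If $L$ is an owner, then no class becomes active and no target becomes false, for the following reasons. If $L=M(u)$, then $b$ has the class of $u$ and differs from $b_u$. If $L$ has guard $\lnot u$, then $b=b_u$, and $u$ is already false. The remaining possibility, that $L\ne M(u)$ has guard $u$, cannot occur. By I4, it would give $h(b)=u$. Since $u$ is true, the clause is not a leak. Since $L$ is the next owner above $M(u)$, no target lay in $b$ at the conflict, so it is not a step either.
\end{enumerate}
Together with part~1, this preserves I1, I2, I3 and I5, and gives the claim about where K3 occurs. For I3, note that a target falsified on a non-owner lies in its home, and that T2 then applies unless there is a conflict.

As for I4, a target $u$ may become true on a non-owner as the seed or through a leak, and then the home is $b_u$. It may become true by (B), and then the home has head $u$. The only other way is assertion by K3, which is treated in part~5.

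\smallskip\noindent\emph{3. The required choices exist.}
A class has at most one target, which is assigned on at most one level. So no phase is opened twice on a trail. In a block about to be opened, only strays are assigned, and one of the $q>2\kappa$ disjoint candidate sets avoids them.

Suppose that a target for class $i$ is to be picked from a block $c$. This block is open, since class $i$ has been inactive until now. Only the port of the home is assigned in this class, so $x_c$ is unassigned and $c$ has no true token. By I2, there is no $c$-literal on $L$. If $c$ were exhausted, it would therefore have been exhausted below $L$, without a conflict. Its head would then be a true target $w$, with $M(w)=O$ and $O$ still pending. But by T1--T3, the level on which $w$ became true would be an owner between $O$ and $L$. Hence $S_c$ has an unassigned token.

\smallskip\noindent\emph{4. Cases K1 and K2.}
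In K1, the only premises on $L$ are $u$ and its consequence $p(u)$. The analysis stops at $u$ and gives a step.

In K2, consider the $b$-literals on $L$. Each one but the first follows by (A) from a $b$-literal or is asserted by a $b$-clause. By (\ref{eq:home}), its parent clause mentions only $b$-literals on $L$. The analysis thus stays among $b$-literals, and never resolves away the first one. As $b$ is exhausted, it stops at a port literal or at a negated token. The result is a $b$-clause that retains $h(b)$, if that is a token.

Take a sign that the port does not falsify. At most two tokens of $S_b$ with this sign are falsified on $L$: one by the seed and one by a step. Indeed, a step asserting $\lnot u$ lands above $o(b)$ only on the level of $p(u)$, which is at least $M(u)$, and afterwards $u$ remains the target of its class while that level exists. The other $q-2$ or more tokens occur in the learned clause, which is therefore a leak.

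\smallskip\noindent\emph{5. Case K3 on a guarded level.}
Let $W$ be the set of all $c$-literals on $L$, for blocks $c$ attached to $L$. By I2 and (\ref{eq:home}), they all come after the guard. Consider the reported rule and the parent clauses of members of $W$. By I1, I3 and I5, these mention on $L$ only members of $W$, the guard, and, if the guard is $u$, the literal $p(u)$. Owing to the padding, the guard is mentioned from the start. So the analysis does not stop before all members of $W$ have been resolved away.

Suppose that the guard is $\lnot u$. Then the clause asserts $u$, and it lands on $O$ or higher because of $k(O)$. Invariant I4 is at stake only if $O=M(u)$ and the clause lands above $O$. In that event, $u$ is the only target falsified on $L$, since another one, $w$, would give an owner $M(w)$ between $O$ and $L$. The literals of the clause that lie strictly between $O$ and $L$ are then $c$-literals of attached blocks $c$ with head $u$. By I2, the landing level has such a block as its home, as I4 requires.

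Suppose that the guard is $u$. By I3, the attached blocks are all owned by $L$, so they contribute no $c$-literals from lower levels. After $W$ is eliminated, the clause consists of $\lnot u$, $\lnot k(o(b_u))$, negations of members of $R(o(b_u))$, and possibly $\lnot p(u)$. The result is a step, unless $\lnot p(u)$ is present and $p(u)$ precedes $u$ on $L$.

In this exceptional case, I2, applied before $u$ became true, shows that $L$ has home $b_u$. So $L\ne M(u)$. Of the ways for $u$ to become true listed in part~2, only a leak is possible. That leak came from K2, because the exceptional case, as we now see, never asserts a target. The analysis resolves with this leak and continues, as in part~4, among the $b_u$-literals preceding $u$. These are port literals and negations of tokens other than $u$. The result keeps the lower-level literals of the leak. They include $h(b_u)$, if it is a token, and all but at most two of the $q-2$ tokens found in part~4. So the result is a leak, and it does not assert a target.
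\qed
\end{proof}

\subsection{Counting Conflicts}

A refutation must either break level 0 or finish it through K3. We show that both are expensive.

\begin{lemma}\label{lem:break}
At least $2^\kappa$ conflicts occur before level 0 breaks.
\end{lemma}
\begin{proof}
Consider a period that starts when $L$ is the top level of a regular trail with $k$ idle levels, and ends when a foreign literal lands on $L$, without $L$ having been erased. We show, by induction on its length, that it contains at least $2^{\kappa-k}$ conflicts. This is clear for $k=\kappa$.

Let $k<\kappa$. The foreign literal comes from a broken level $L+1$, which was created during the period and did not break upon creation. If that level was not idle, it received a foreign literal, which gives a shorter period with the same $k$. If it was idle, it received two, which gives two disjoint shorter periods with $k+1$ in place of $k$. The lemma is the case $L=k=0$.
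\qed
\end{proof}

\begin{lemma}\label{lem:count}
Let $L$ receive a positive guard at a moment when $j$ classes are inactive, or let $L=0$ and $j=r$ at the start of the run. If a conflict of type K3 later occurs on $L$, then at least $(q-4)^j$ conflicts occur in between.
\end{lemma}
\begin{proof}
We use induction on $j\ge1$. By I3, the blocks attached to $L$ are those of its current phase. If a leak of such a block lands on $L$, then the first one contains $q-4$ tokens that were falsified on $L$ by steps. If none lands, then by I5 no class becomes active, and the conflict requires a block to be exhausted by steps alone. Either way, at least $q-4$ steps of attached blocks land on $L$ while $j$ classes are still inactive.

The target $u$ of each such step was picked after the preceding landing on $L$, on a level whose highest lower owner was $L$. Exactly $j-1$ classes were inactive there. If $j=1$, each step accounts for one conflict. If $j>1$, the step did not come from K1, so it came from K3 on a level with guard $u$. By T3 and I5, that level received its guard with $j-1$ classes inactive. The induction hypothesis applies to $q-4$ disjoint periods.
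\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}(b)]
On $F_{r,q}$, let $\pi$ be the propagator above, translated by Lemma~\ref{lem:cnf}. On other formulas, let it select the first available clause. Each selection takes time polynomial in the size of the formula. Proposition~\ref{th:easy} gives the bounds on the formula and on its DLL refutation.

A TLS refutation ends with a conflict on level 0. If that level is not broken, the conflict has type K3, and Lemma~\ref{lem:count} gives $(q-4)^r$ conflicts. Otherwise, Lemma~\ref{lem:break} gives $2^{(q-5)/2}$ conflicts. This exceeds $q^r$, because $q\ge400$ and $r\le(\log_2q)/4$. A restart only erases levels, which affects none of the lemmas.
\qed
\end{proof}

\begin{corollary}
TLS under $\pi$ does not p-simulate DLL. There are formulas of size $N$, with DLL refutations of size $S\le N$, on which it needs $N^{\mathrm{\Omega}(\log S)}=N^{\mathrm{\Omega}(\log N/\log\log N)}$ conflicts.
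\end{corollary}
\begin{proof}
Let $q$ be the least prime exceeding $(8r+4)^r$. Then $\log N$ and $\log q$ are both $\mathrm{\Theta}(r\log r)$, and the refutation of Prop.~\ref{th:easy} has $\log S=\mathrm{\Theta}(r)$.
\qed
\end{proof}

\section{Conclusions}

We have determined, up to a constant factor in the exponent, the worst-case cost of simulating DLL by a solver with BCP, NCB and 1UIP-based CDB, when the propagator is arbitrary. It is $n^{\mathrm{\Theta}(\log S)}$, and the lower bound is attained for $\log S$ up to order $\log n/\log\log n$. The loss arises because CDB flips a literal other than the decision, while the solver forgets how that literal was obtained. Removing CDB or adding CCR restores a polynomial simulation for every propagator.

Three questions remain open: (1) whether TLS p-simulates DLL when unit and blocking clauses are selected in favor of the refutation; (2) whether a superpolynomial gap occurs with a simple propagator, such as a first-in first-out queue; and (3) whether BCP and CDB can cause such a gap without NCB.

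\begin{thebibliography}{99}
\bibitem{And} Andrews, P.B.: Resolution with merging. J. ACM 15(3) (1968)
\bibitem{AFT} Atserias, A., Fichte, J.K., Thurley, M.: Clause-learning algorithms with many restarts and bounded-width resolution. J. Artif. Intell. Res. 40, 353--373 (2011)
\bibitem{BP} Beame, P., Pitassi, T.: Simplified and improved resolution lower bounds. In: FOCS (1996)
\bibitem{CvB} Chen, X., van Beek, P.: Conflict-directed backjumping revisited. J. Artif. Intell. Res. 14, 53--81 (2001)
\bibitem{dll} Davis, M., Logemann, G., Loveland, D.: A machine program for theorem-proving. Commun. ACM 5(7) (1962)
\bibitem{DN} Dershowitz, N., Nadel, A.: From total assignment enumeration to modern SAT solver. Draft (2009); arXiv (October 2011)
\bibitem{EH} Ehrenfeucht, A., Haussler, D.: Learning decision trees from random examples. Inf. Comput. 82(3) (1989)
\bibitem{EJLMNV} Elffers, J., Johannsen, J., Lauria, M., Magnard, T., Nordstr\"om, J., Vinyals, M.: Trade-offs between time and memory in a tighter model of CDCL SAT solvers. In: SAT, LNCS 9710, 160--176 (2016)
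\bibitem{grasp} Marques-Silva, J.P., Sakallah, K.A.: GRASP: A search algorithm for propositional satisfiability. IEEE Trans. Comput. 48(5) (1999)
\bibitem{chaff} Moskewicz, M.W., Madigan, C.F., Zhao, Y., Zhang, L., Malik, S.: Chaff: Engineering an efficient SAT solver. In: DAC (2001)
\bibitem{MPR} Mull, N., Pang, S., Razborov, A.: On CDCL-based proof systems with the ordered decision strategy. arXiv:1909.04135 (2019)
\bibitem{NOT} Nieuwenhuis, R., Oliveras, A., Tinelli, C.: Solving SAT and SAT Modulo Theories. J. ACM 53(6) (2006)
\bibitem{NW} Nisan, N., Wigderson, A.: Hardness vs randomness. J. Comput. Syst. Sci. 49(2) (1994)
\bibitem{PD} Pipatsrisawat, K., Darwiche, A.: On the power of clause-learning SAT solvers as resolution engines. Artif. Intell. 175(2) (2011)
\bibitem{SVG} Samar, S., Vinyals, M., Ganesh, V.: An exponential separation between deterministic CDCL and DPLL solvers. In: SAT (2026); extended version, arXiv:2603.16156
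\bibitem{Vin} Vinyals, M.: Hard examples for common variable decision heuristics. In: AAAI (2020)
\bibitem{VLFKG} Vinyals, M., Li, C., Fleming, N., Kolokolova, A., Ganesh, V.: Limits of CDCL learning via merge resolution. arXiv:2304.09422 (2023)
\end{thebibliography}
\end{document}
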